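# Tight Bounds on the Number of MAP Calls for Transductive Inference in Higher-Order MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-continuous ADMM trains a classifier and labels a Markov random field (MRF) jointly, calling a MAP solver once per iteration. Its convergence proof uses a descent margin $\delta$ and a nonsingular kernel matrix. We determine how many calls any method of this kind needs. Consider a binary SVM with regularization weight $\nu$ on $n$ vertices, a kernel with spectrum in $[\sigma,\Lambda]$, and a higher-order MRF accessible only through an exact MAP solver with freely chosen unaries. Put $\kappa=\min\{\Lambda,\nu\}/(\nu\delta+\sigma)$. For large $n$ and $\log^2 n\le\kappa\le 2^{n^{1/4}}$, finding a labeling that one step of alternating minimization cannot improve by more than $\delta$ before retraining takes $\Theta(n\kappa)$ calls in the worst case, even with randomization. For $\delta=\sigma=0$, kernels of rank one need at most $n+1$ calls, while kernels of rank two can require exponentially many.

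## 1. Introduction

Many segmentation methods estimate a labeling together with the model that supplies its unary energies [2, 3]. Laude et al. [1] formulate this task for kernel classifiers and higher-order MRFs. For two labels, the hinge loss and a quadratic regularizer, their objective is

$$F(\alpha,y)=\sum_{i=1}^n\big(1-y_i(K\alpha)_i\big)_+ +\nu\,\alpha^\top K\alpha+E(y). \tag{1}$$

Here $y\in\{\pm1\}^n$ is the labeling, $\alpha\in\mathbb R^n$ represents the classifier, $K\succeq0$ is the kernel matrix and $\nu>0$. The function $E$ collects the clique energies and may take the value $+\infty$.

Their algorithm, discrete-continuous ADMM, treats the MRF as a black box. Each iteration computes a table of unaries and passes it to a MAP solver. Convergence is secured by accepting a new labeling only if it gains at least $\delta$, and by making $K$ nonsingular, if necessary through a diagonal shift. Summing their descent inequality [1, Lemma 1] bounds the number of label changes by an initial gap divided by $\delta$.

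The unaries in this method already differ from those of alternating minimization, since they contain multipliers and a penalty term. One may hope that a still better choice, involving momentum, annealing or random probing, would reduce the number of calls by a growing factor. We show that in the worst case it cannot.

### 1.1. Contributions

Call a labeling *$\delta$-stable* if no relabeling gains more than $\delta$ under the classifier trained on it. For $\sigma I\preceq K\preceq\Lambda I$, write

$$\varepsilon=\delta+\frac{\sigma}{\nu},\qquad \kappa=\frac{\min\{\Lambda,\nu\}}{\nu\delta+\sigma}. \tag{2}$$

All results concern model (1) with black-box MAP access. The hard MRFs use cliques of unbounded order and hard constraints.

- For large $n$ and $\log^2n\le\kappa\le2^{n^{1/4}}$, every randomized algorithm needs $\Omega(n\kappa)$ MAP calls to find a $\delta$-stable labeling. Alternating minimization needs at most $2+4n\kappa$. Thus $\delta$ and $\sigma/\nu$ have the same effect on the complexity.
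- In terms of the initial gap $\Delta$, the complexity is $\Theta(\Delta/\varepsilon)$ for fixed $\Delta$ and small $\varepsilon$, already for a shifted linear kernel with 16 features. If $\Delta$ is also suitably small, $O(\log(\Delta/\varepsilon))$ vertices suffice for the lower bound.
- For $\delta=\sigma=0$, rank one admits an algorithm with $n+1$ calls, whereas rank two requires $\Omega(2^{n/40})$.

### 1.2. Related work

Themelis and Patrinos [4] give tight penalty conditions for the convergence of nonconvex ADMM. Alternating minimization is closely related to the concave-convex procedure, for which rates and matching slow examples are known [5, 6, 7]. Vattani [8] shows that Lloyd's algorithm can take exponentially many steps in the plane. Each of these results concerns one particular iteration.

The closest bounds against all algorithms concern stationary points of smooth functions. Carmon et al. [9] prove that gradient descent is optimal when the dimension is at least of the order of the number of queries. Hollender and Zampetakis [10] determine the deterministic complexity in dimension two. Zhou, Liu and Suzuki [11] show that gradient descent is optimal on $\mathbb R^d$ for all $d\ge7$, and [12] obtains this up to logarithms for $d\ge6$. On a bounded domain, gradient descent can be beaten in every fixed dimension [13, 14].

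The oracles in those works return a value and derivatives at one point. A MAP call minimizes over all labelings, and its unaries need not come from any classifier, so those bounds do not cover it. Our Proposition 2 is the counterpart of [11] for MAP calls, with 16 features in place of seven dimensions. Proposition 1 is a bounded-domain result in which the number of calls exceeds even the number of vertices by a factor of order $\kappa$. We know of no earlier lower bound for finding stable labelings with this oracle.

We borrow three ideas. Hiding a descent path below a distance function goes back to Aldous [15] (see also [16]). The exchange step in Lemma 5 is the standard one for supermodular functions [17]. Our encoding of integers is a truncated skew-binary counter [18].

## 2. Hiding a Descent Path from a MAP Solver

### 2.1. MAP calls and stable labelings

An algorithm knows $K$, $\nu$ and $\delta$ and has unlimited computing power. In a *MAP call* it chooses arbitrary unaries $u_i:\{\pm1\}\to\mathbb R$. It receives the minimum value and all minimizers of $\sum_i u_i(y_i)+E(y)$. We assume $E\not\equiv+\infty$.

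Let $J(y)=\min_\alpha F(\alpha,y)$, and let $\alpha_y$ minimize the first two terms of (1). The scores $K\alpha_y$ are unique and do not depend on $E$.

**Definition 1.** A labeling $y$ with $E(y)<\infty$ is *$\delta$-stable* if $F(\alpha_y,y')\ge F(\alpha_y,y)-\delta$ for all $y'$.

The critical points of [1] require no optimality of the labels beyond finite energy. With an exact solver, however, the limits of their method are $\delta$-stable (Lemma 1). The method uses the augmented Lagrangian

$$\mathfrak L_\rho(\alpha,\beta,\lambda,y)=\sum_i(1-y_i\beta_i)_++\nu\alpha^\top K\alpha+E(y)+\langle\lambda,K\alpha-\beta\rangle+\tfrac\rho2\|K\alpha-\beta\|^2 .$$

An iteration first minimizes over $(\beta,y)$ by one MAP call. If the gain over the old labeling with its optimal $\beta$ is less than $\delta$, that pair is used instead. It then minimizes over $\alpha$ and adds $\rho(K\alpha-\beta)$ to $\lambda$.

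### 2.2. A search problem on a grid

We use levels $j=0,\dots,h$. Level $j$ consists of $d_j$ *pairs* of coordinates with values in $\{0,\dots,R_j\}$. Put

$$Z_j=\{0,\dots,R_j\}^{2d_j},\qquad Z_{\le j}=Z_j\times\dots\times Z_0,\qquad C_j=\sum_{l\le j}2d_lR_l .$$

Thus $C_j$ is the $\ell_1$-diameter of $Z_{\le j}$. Points at $\ell_1$-distance one are *neighbors*.

Every pair is assigned a *feature*. Distinct pairs on the same level or on adjacent levels must have different features. Let $S_f(z)$ be the sum of all coordinates with feature $f$, and let

$$Q(z)=\tfrac12\sum_f S_f(z)^2 .$$

Let $W_k$ be the largest possible contribution of levels below $k$ to $S_f$, over the features $f$ used on level $k$.

A *grid query* is a function $g=Q+U$, where $U$ is any sum of real functions of single coordinates. For an unknown landscape $P:Z_{\le h}\to\mathbb R$, the answer is the minimum and the set of minimizers of $P+g$.

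The pairs are essential. If each feature had a single coordinate, the choice $U=-Q$ would reveal the global minimum of $P$ at once.

### 2.3. A recursive landscape

Take an ordered tree with its root on level $h$ and its leaves on level $0$. A node on level $j\ge1$ has $N_j$ children and $T_j=N_1\cdots N_j$ leaves below it. Define

$$V_0=C_0,\qquad D_j=V_{j-1}+C_j,\qquad V_j=N_jD_j,\qquad H_j=V_j+C_j. \tag{3}$$

**Secrets.** Every node $I$ on level $j$ has an *exit* $\xi_I\in Z_j$. Its children $I_1,\dots,I_N$, where $N=N_j$, have *addresses* $a_1,\dots,a_N\in Z_j$, with $a_1=0$. We also write $a_{N+1}=\xi_I$. All exits and all addresses of non-first children are independent and uniform. We call them *secrets*.

**Pieces.** We define a function $P_I$ on $Z_{\le j}$ and a terminal point $z^I$. For a leaf, $P_I(z)=\|z-\xi_I\|_1-V_0$ and $z^I=\xi_I$.

For an inner node, $z^I=(\xi_I,z^{I_N})$. The value $P_I(z)$ at $z=(z_j,z_{<j})$ is the minimum of those pieces below that are defined at $z$, where $s=1,\dots,N$.

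| Piece | Domain | Value |
|---|---|---|
| cone | all $z$ | $\lVert z\rVert_1$ |
| room $s$ | $z_j=a_s$ | $-(s-1)D_j+P_{I_s}(z_{<j})$ |
| corridor $s$ | $z_{<j}=z^{I_s}$ | $-sD_j+C_{j-1}+\lVert z_j-a_{s+1}\rVert_1$ |

Write $P$ and $z^*$ for the function and terminal point of the root. A descent path crosses room $s$ and then follows corridor $s$ to the next address. A later room is hidden by its address. A corridor is hidden by the exit of the preceding child, which lies on a different level and uses different features.

### 2.4. Realization as an MRF

**Encoding a coordinate.** To encode $\{0,\dots,R\}$, choose integers $b,m\ge1$ with $R\le m\omega$, where $\omega=2^b-1$. The *$(b,m)$-code* has $m$ vertices of weight $\omega$ and two vertices of each weight $2^k-1$ with $1\le k<b$. Its total weight is at most $(m+2)\omega$.

Represent $0$ by the empty multiset. To add one, check whether the two smallest elements both equal some $2^k-1<\omega$. If so, replace them by $2^{k+1}-1$. Otherwise insert a $1$. By induction, the elements below $\omega$ are distinct, except that the two smallest may coincide.

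For each weight, label its first vertices $+1$ according to its multiplicity, and label the rest $-1$. This gives one codeword per value. The value is the total weight labeled $+1$, and consecutive codewords differ in at most three labels.

**Kernel and energy.** Give every coordinate its own group of vertices. Further vertices of weight zero may be added as padding. A labeling is *admissible* if each group carries a codeword and all padding vertices are labeled $-1$. Admissible labelings correspond bijectively to grid points $z(y)$.

For a scale $\varepsilon>0$, a vertex $i$ with weight $\omega_i$ and feature $f$ gets the vector $x_i=2\sqrt{\varepsilon\nu}\,\omega_i e_f$. With $X=(x_1,\dots,x_n)$, set

$$K=X^\top X+\sigma I,\qquad E(y)=8\varepsilon P(z(y))+\frac{y^\top Ky}{4\nu} \tag{4}$$

for admissible $y$, and $E(y)=+\infty$ otherwise. The kernel does not depend on the secrets.

Let $\Omega_f$ be the total weight with feature $f$, and put $\Gamma=\max_i\omega_i\cdot\max_f\Omega_f$. Then $\|X^\top X\|\le4\varepsilon\nu\Gamma$.

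## 3. Complexity analysis

All proofs are in Appendix A. We first relate stability to the two standard algorithms.

**Lemma 1.** Suppose discrete-continuous ADMM uses an exact MAP solver and an eventually constant penalty, and that its iterates converge. Then its final labeling is $\delta$-stable.

**Lemma 2.** Let $\sigma I\preceq K\preceq\Lambda I$ with $0\le\sigma\le4\nu$ and $\varepsilon=\delta+\sigma/\nu>0$. Alternating minimization, started at a minimizer of $E$, finds a $\delta$-stable labeling with at most $2+4n\kappa$ calls in total. Started at $y^0$ with $J(y^0)-\min J\le\Delta$, it needs at most $2+4\Delta/\varepsilon$ calls.

The next two lemmas reduce the lower bound to the grid problem.

**Lemma 3.** For a node $I$ on level $j$, all pieces are at least $-V_j$, and $-V_j\le P_I(z)\le\|z\|_1$. Every $z\ne z^I$ has a neighbor $z'$ with $P_I(z')\le P_I(z)-1$.

**Lemma 4.** In (4), let $\varepsilon\ge\delta+\sigma/\nu$ and $3\varepsilon\Gamma\le1$. Then:

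1. $J(y)=n+8\varepsilon P(z(y))$ for admissible $y$.
2. The only $\delta$-stable labeling is the one with $z(y)=z^*$.
3. A MAP call can be simulated by one grid query.

We now bound what one query can see. Define

$$\pi_k(H)=\frac{2\big(1+W_k+\sqrt{2H}\big)}{R_k},\qquad \mu_k(H)=\min\Big\{\pi_k(H)^{d_k},\ \big(4\pi_k(2H/d_k)\big)^{d_k/2}\Big\}.$$

**Lemma 5.** Take any grid query, fix the coordinates above level $j$, and subtract the minimum of the resulting function on $Z_{\le j}$. Call the result $\bar g$. For $k\in\{j-1,j\}$ and $H>0$, the set $\{z_k:\bar g(z)\le H\}$ has density at most $\mu_k(H)$ in $Z_k$.

**Lemma 6.** Suppose $|Z_h|\ge20$ and

$$\eta:=\sum_{j=1}^h2N_jT_j\max\{\mu_{j-1}(H_j),\mu_j(H_j)\}\le\frac1{40}. \tag{5}$$

Then an algorithm making fewer than $T_h/2$ grid queries outputs $z^*$ with probability at most $1/10$.

We call a kernel together with a finitely supported random energy *$q$-hard* if every randomized algorithm with fewer than $q$ MAP calls outputs a $\delta$-stable labeling with probability at most $1/10$. Three choices of parameters give our results.

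**Proposition 1.** There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $\nu,\Lambda>0$ and $\delta,\sigma\ge0$, and suppose that $\kappa$ in (2) satisfies $\log^2n\le\kappa\le2^{n^{1/4}}$. Then there is a $cn\kappa$-hard family on $n$ vertices with $\sigma I\preceq K\preceq\Lambda I$. The worst-case number of MAP calls for this class is therefore $\Theta(n\kappa)$.

Within the stated range, this gives $\Theta(n/\delta)$ for $\sigma=0$ and $\Lambda\ge\nu$. For $\delta=0$ and $\Lambda\le\nu$, it gives $\Theta(n\Lambda/\sigma)$, so the dependence on the condition number is linear.

By Lemma 1, the lower bound applies to convergent runs of discrete-continuous ADMM with an exact solver. Take any eventually constant penalty schedule and any initialization chosen without knowledge of the secrets. If the method converges on the hard family, then with probability at least $9/10$ it needs $\Omega(n\kappa)$ iterations before its labels stop changing.

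**Proposition 2.** There are absolute constants $c,T_*>0$ with the following property. Let $\varepsilon=\delta+\sigma/\nu>0$, $T=\Delta/\varepsilon\ge T_*$ and $\Delta\le cT^{1/5}$. Then there is a $cT$-hard family with $K=X^\top X+\sigma I$, $X\in\mathbb R^{16\times n}$ and $n=O(T^{4/5})$, in which $y^0=(-1,\dots,-1)$ always satisfies $J(y^0)-\min J\le\Delta$. If $\Delta\le cT^{-3/5}$, one can take $n=O(\log T)$.

**Proposition 3.** Let $\delta=\sigma=0$. If $K$ has rank one, $n+1$ MAP calls suffice to find a $0$-stable labeling. For all large $n$, there is an $\Omega(2^{n/40})$-hard family with a kernel of rank two.

**Discussion of the assumptions.** The hard instances have no spurious solutions, since their unique stable labeling is the global optimum.

The MAP problems in Proposition 1 are also easy for a solver that knows the secrets. Unrolling the recursion writes $P$ as a minimum of $O(n\kappa)$ separable functions on product sets, and in that proof each pair has its own feature. A call thus splits into problems on single pairs and takes $\mathrm{poly}(n,\kappa)$ operations.

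Because the hard families are finite, large unaries let an algorithm clamp vertices or evaluate $E$ at a chosen labeling. The lower bounds cover these operations. They do not cover methods that read the clique potentials directly, and we make no claim for pairwise or submodular energies. The constants are not optimized and are far from practical values.

## 4. Conclusion

For binary transductive SVMs with a black-box higher-order MRF, and in the parameter ranges above, alternating minimization uses an optimal number of MAP calls up to a constant factor. The descent margin and the smallest kernel eigenvalue, which enter [1] as conditions for convergence, govern the complexity of the problem through the sum $\delta+\sigma/\nu$. When both vanish, two features already force exponentially many calls. Whether submodular energies allow a faster method remains open.

## A. Theoretical Results

### A.1. Proof of Lemma 1

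Let $(\alpha^*,\beta^*,\lambda^*,y^*)$ be the limit. The multiplier update gives $K\alpha^*=\beta^*$. Passing to the limit in the optimality conditions shows that $\lambda^*$ is a subgradient of the loss at $\beta^*$ and that $2\nu K\alpha^*+K\lambda^*=0$. Hence $\alpha^*$ is an optimal classifier for $y^*$.

For large $t$ we have $y^{t+1}=y^t=y^*$. Either the solver proposed $y^*$ or its proposal was rejected. In both cases, for every $y$,

$$\mathfrak L_\rho(\alpha^t,\beta^{t+1},\lambda^t,y^*)\le\delta+\mathfrak L_\rho(\alpha^t,K\alpha^t,\lambda^t,y)=\delta+F(\alpha^t,y).$$

Letting $t\to\infty$ proves the claim. ∎

### A.2. Proof of Lemma 2

At a labeling $y$, put $\beta=K\alpha_y$ and call the solver with $u_i(l)=(1-l\beta_i)_+$. Stop if the returned labeling $y'$ gains at most $\delta$. Otherwise move to $y'$.

We claim that retraining gains a further $\sigma/(4\nu)$. We may assume $\sigma>0$. Optimality then gives $2\nu(\alpha_y)_i=y_i\gamma_i$ with $\gamma_i\in[0,1]$, and $\gamma_i=1$ whenever $y_i\beta_i<1$. Choose $i$ with $y_i'=-y_i$, and set

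$$\alpha'=\alpha_y-t\,y_iK^{-1}e_i,\qquad t=\frac{\sigma}{2\nu}\le2 .$$

Only score $i$ changes. The regularizer changes by at most $-t\gamma_i+\nu t^2/\sigma$. Under $y'$, the loss at $i$ changes from $(1+y_i\beta_i)_+$ to $(1+y_i\beta_i-t)_+$. It never increases, and it falls by $t$ if $y_i\beta_i\ge1$. In the remaining case $\gamma_i=1$. Either way, the total gain is at least $t-\nu t^2/\sigma=\sigma/(4\nu)$.

Each move therefore lowers $J$ by at least $\varepsilon/4$. From $y^0$, accept the answer to the first call unconditionally, so that the current energy is known from then on. At most $4\Delta/\varepsilon$ moves and one final call follow.

For the other bound, we have

$$n\ \ge\ J(y)-E(y)\ \ge\ \max\Big\{0,\ n-\frac{y^\top Ky}{4\nu}\Big\}.$$

The first inequality follows by taking $\alpha=0$, and the second from $(1-t)_+\ge\max\{0,1-t\}$. A first call with zero unaries thus returns a labeling with gap at most $n\min\{1,\Lambda/(4\nu)\}\le n\kappa\varepsilon$. ∎

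### A.3. Proof of Lemma 3

The claims hold for leaves. For inner nodes, the lower bounds follow from (3) by induction, and the cone gives the upper bound.

Order the pieces as cone, room 1, corridor 1, …, room $N$, corridor $N$. Give them the *sinks* $0$ for the cone, $(a_s,z^{I_s})$ for room $s$, and $(a_{s+1},z^{I_s})$ for corridor $s$. At any other point of its domain, a piece decreases by at least one towards some neighbor in that domain. For rooms, this is the induction hypothesis.

At the sink of every piece but the last, the next piece is defined and is no larger:

- At the sink of the cone, room 1 has value $P_{I_1}(0)\le0$.
- At the sink of room $s$, corridor $s$ is at most $-sD_j+C_j=-(s-1)D_j-V_{j-1}$, which is a lower bound for room $s$.
- At the sink of corridor $s<N$, room $s+1$ is at most $-sD_j+C_{j-1}$, because $P_{I_{s+1}}\le C_{j-1}$.

Given $z\ne z^I$, take the last piece that attains $P_I(z)$. By the above, $z$ is not its sink. Descending in this piece gives the required neighbor. ∎

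### A.4. Proof of Lemma 4

For admissible $y$ we have $(Xy)_f=2\sqrt{\varepsilon\nu}\,\big(2S_f(z(y))-\Omega_f\big)$. Hence the scores of $\alpha=y/(2\nu)$ are bounded in absolute value by $2\varepsilon\Gamma+\sigma/(2\nu)\le3\varepsilon\Gamma\le1$.

This $\alpha$ minimizes $n-y^\top K\alpha+\nu\alpha^\top K\alpha$. That function is a lower bound on the first two terms of (1), with equality when all scores lie in $[-1,1]$. So we may take $\alpha_y=y/(2\nu)$, which proves part 1.

The same computation shows, for admissible $y$ and $y'$, that

$$F(\alpha_y,y')=J(y')+\frac{(y-y')^\top K(y-y')}{4\nu}.$$

If $z(y)\ne z^*$, let $y'$ encode the neighbor from Lemma 3. One sum $S_f$ changes by one, and at most three labels change. Therefore

$$F(\alpha_y,y)-F(\alpha_y,y')\ \ge\ 8\varepsilon-4\varepsilon-3\sigma/\nu\ \ge\ \varepsilon+3\delta\ >\ \delta .$$

A global minimizer of $J$ is always stable, so part 2 follows.

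On admissible labelings, $y^\top Ky/(4\nu)$ equals $8\varepsilon Q(z(y))$ plus a known affine function of $z(y)$. The unaries within one group add up to a function of one coordinate. The objective of a MAP call is thus $8\varepsilon(P+Q+U)$ for a known separable $U$. This proves part 3. ∎

### A.5. Proof of Lemma 5

Write $\bar g=\sum_fg_f$, where $g_f$ depends only on the free coordinates with feature $f$ and has minimum zero. Fix a pair $(p,q)$ on level $k$, with feature $f$. Since $k\ge j-1$, all other free coordinates with this feature lie below level $k$. Hence

$$g_f=\tfrac12(c_f+p+q+t)^2+\text{a separable function},$$

where $c_f$ is a constant and $t\in[0,W_k]$ is the sum of those other coordinates.

Let $A_f(H)$ be the set of values $(p,q)$ that extend to a configuration with $g_f\le H$. Suppose it contains $(p,q)$ and $(p+s,q+s)$ with $s>0$, and let $t$ and $\tilde t$ be the sums in the two extensions.

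Exchange the entries $p$ and $p+s$ between the two configurations. The total separable part is unchanged, while the total quadratic part falls by $s(s+\tilde t-t)$. Both new values of $g_f$ are nonnegative, so

$$s(s-W_k)\le2H,\qquad\text{and hence}\qquad s\le W_k+\sqrt{2H}.$$

Each of the $2R_k+1$ diagonals of the square therefore contains at most $1+W_k+\sqrt{2H}$ points of $A_f(H)$. This set has density at most $\pi_k(H)$.

If $\bar g(z)\le H$, all $d_k$ pairs of $z_k$ lie in their sets $A_f(H)$. This gives the bound $\pi_k(H)^{d_k}$. Because their features are distinct, at least half of the pairs also lie in their sets $A_f(2H/d_k)$. A union bound over at most $2^{d_k}$ subsets gives the second bound, which is trivial if $\pi_k(2H/d_k)>1$. ∎

### A.6. Proof of Lemma 6

Fix the algorithm's random bits. For the analysis, we maintain a pointer that starts at the first leaf and moves to the right. An address is *released* once the pointer reaches or passes the first leaf below its node. An exit is released once the pointer passes the last leaf below its node.

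**Moving the pointer.** Consider a query $g$ and the path from the root to the current leaf. For a node $I$ on this path, on level $j$, fix the coordinates above $j$ to the addresses along the path. These addresses are already released. Let $\bar g_I$ be the restricted query minus its minimum.

If $I$ is an inner node and its child on the path is $I_s$, we test whether

- $a_t\in\{z_j:\bar g_I(z)\le H_j\}$, for $s<t\le N_j$;
- $\xi_{I_t}\in\{z_{j-1}:\bar g_I(z)\le H_j\}$, for $s\le t\le N_j$.

Only unreleased secrets are tested. Call $I$ *hit* if one of its tests is positive. Select the highest hit node on the path, or the current leaf if there is none. Move the pointer just past the subtree of the selected node.

**The answer uses only released secrets.** Let $I$ lie above the selected node, so that all its tests are negative. On every room $t>s$ and every corridor $t\ge s$ we have $\bar g_I>H_j$. By Lemma 3, the sum of such a piece and $\bar g_I$ exceeds $H_j-V_j=C_j$. At a minimizer of $\bar g_I$, the cone gives a sum of at most $C_j$. These rooms and corridors can therefore be discarded.

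The cone and the pieces with index $t<s$ involve only released secrets. Minimizing over room $s$ is the same problem for the child $I_s$. The recursion ends at the selected node, all of whose secrets are released by the move. Thus the answer can be computed from the query, the selected node and the secrets released after the move.

**Hits are rare.** Fix a secret $\zeta$ other than the exit of the root, and condition on all other secrets. Only one node tests $\zeta$. Let $j$ be its level.

Consider a modified run in which every test of $\zeta$ is declared negative and answers are computed by the recursion above. Stop this run at the move that releases $\zeta$, before computing that answer. The modified run does not depend on $\zeta$.

Every query advances the pointer, so this run tests $\zeta$ against at most $T_j$ fixed sets. By Lemma 5, each has density at most $\bar\mu_j=\max\{\mu_{j-1}(H_j),\mu_j(H_j)\}$. If $\zeta$ avoids them all, the true run agrees with the modified run until $\zeta$ is released. So $\zeta$ ever tests positive with probability at most $T_j\bar\mu_j$.

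A node on level $j$ tests at most $2N_j$ secrets. It is therefore hit at some time with probability at most $2N_jT_j\bar\mu_j$.

**Counting.** Let $Y$ be the number of leaves with an inner ancestor that is hit at some time. Then $\mathbb E Y\le\eta T_h$, so $Y\le T_h/2$ with probability at least $1-2\eta$. Passing any other leaf costs a query of its own. On this event, fewer than $T_h/2$ queries cannot move the pointer past the last leaf.

The exit of the root is never tested, and it affects no answer before the pointer passes the last leaf. Conditional on the pointer not having done so, it is uniform on $Z_h$ and independent of the output. Since it is the first component of $z^*$, the success probability is at most $2\eta+1/|Z_h|\le1/10$. ∎

### A.7. Proof of Proposition 1

Since $\kappa\ge1$, we have $\sigma\le\nu$, and Lemma 2 gives the upper bound.

**Parameters.** Take $\varepsilon$ as in (2). Let $b$ be the largest integer with $30b(2^b-1)^2\le\kappa$, and put $\omega=2^b-1$ and $R=b\omega$. Then

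$$b=\Theta(\log\kappa),\qquad b\omega^2=\Theta(\kappa),\qquad R=\Theta\big(\sqrt{\kappa\log\kappa}\big).$$

Let $r$ be a large absolute constant, and let $h$ be the largest integer with $48r^22^h\le nb\omega^2$. Set

$$N_j=2,\qquad B_j=r^22^j,\qquad R_j=\min\Big\{R,\Big\lfloor\sqrt{B_j/(j+1)}\Big\rfloor\Big\},\qquad d_j=\big\lceil B_j/R_j^2\big\rceil .$$

Then $d_j\ge j+1$ and $B_j\le d_jR_j^2\le2B_j$. Give each pair its own feature, so that $W_k=0$. Use the $(b,b)$-code for every coordinate.

**Size and spectrum.** A pair uses at most $6b$ vertices, and $d_j\le2B_j/R^2+8(j+1)$. The number of vertices is therefore at most

$$\frac{24r^22^h}{b\omega^2}+48b(h+1)^2\le\frac n2+O(n^{3/4})\le n$$

for large $n$. Here we used $b,h=O(n^{1/4})$. Pad to exactly $n$ vertices.

Moreover, $\Gamma\le6b\omega^2\le\kappa/5$. Since $\varepsilon\nu\kappa=\min\{\Lambda,\nu\}$, we obtain $3\varepsilon\Gamma\le1$ and $\|K\|\le\sigma+4\varepsilon\nu\Gamma\le5\varepsilon\nu\Gamma\le\Lambda$.

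**Condition (5).** Put $\theta=\sum_{j=0}^h1/R_j$. Then

$$\theta\le\frac{h+1}{R}+\frac2r\sum_{j\ge0}\sqrt{(j+1)2^{-j}} .$$

The first term is $O\big(\log(n\kappa)/\sqrt{\kappa\log\kappa}\big)$. As $n\to\infty$, it tends to zero uniformly over $\kappa\ge\log^2n$. By choosing first $r$ and then $n_0$, we can make $\theta$ smaller than any given positive constant.

Since $2d_lR_l\le4B_l/R_l$, we have

$$C_j\le4\theta B_j,\qquad \sum_{k\le j}\frac{C_k}{2^k}\le2\sum_{l\le j}\frac{2d_lR_l}{2^l}\le8r^2\theta .$$

By (3), $V_j/2^j\le2\sum_{k\le j}C_k/2^k$. Hence $H_j\le20\theta B_j$. For $k\in\{j-1,j\}$, it follows that $H_j\le40\theta\,d_kR_k^2$, and so

$$\pi_k(2H_j/d_k)\le2\theta+2\sqrt{160\,\theta}\le28\sqrt\theta .$$

As $d_k\ge j$, for sufficiently small $\theta$ we get

$$\eta\le\sum_{j\ge1}2^{j+2}\big(112\sqrt\theta\big)^{j/2}\le\frac1{40}.$$

Also $|Z_h|\ge R_h\ge1/\theta\ge20$. By Lemmas 4 and 6, the family is $2^{h-1}$-hard, and $2^h=\Theta(n\kappa)$. ∎

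### A.8. Proof of Proposition 2

**Parameters.** Let $\tau_*$ be a large absolute constant. Start from $\lfloor\log_2(T/8)\rfloor$ and apply $\tau\mapsto\lceil5\tau/6\rceil$ until the value falls below $2\tau_*$. Call the resulting terms $\tau_h>\dots>\tau_0$. For large $T_*$ we have $h\ge1$, $\tau_*\le\tau_0<2\tau_*$ and $\sum_j\tau_j=O(\log T)$. Set

$$v_j=2^{\tau_j},\qquad N_j=v_j/v_{j-1},\qquad R_j=\lceil v_j^{4/5}\rceil,\qquad d_j=8 .$$

Even levels share eight features, and odd levels share eight others. We have

$$v_j\ge2v_{j-1},\qquad v_j^{5/6}\le v_{j-1}\le2v_j^{5/6}.$$

**Condition (5).** The implied constants in this step do not depend on $\tau_*$. We have $C_j=O(v_j^{4/5})$, and by (3),

$$\frac{V_j}{v_j}=\frac{V_{j-1}}{v_{j-1}}+\frac{C_j}{v_{j-1}}=\frac{V_{j-1}}{v_{j-1}}+O(v_j^{-1/30}).$$

Thus $H_j/v_j=O(v_0^{-1/30})$, and $H_j\le v_j$ for large $\tau_*$.

For $k\in\{j-1,j\}$, this gives $\sqrt{H_j}\le v_k^{3/5}$. Moreover, $W_k=0$ for $k<2$, and otherwise $W_k=O(v_{k-2}^{4/5})=O(v_k^{5/9})$. Therefore

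$$\pi_k(H_j)=O(v_k^{-1/5}),\qquad \mu_k(H_j)=O(v_{j-1}^{-8/5}).$$

Since $N_jT_j\le v_j^2/v_{j-1}\le v_{j-1}^{7/5}$, we obtain $\eta=O(v_0^{-1/5})$. Fix $\tau_*$ large enough that Lemma 6 applies. Then $T_h=v_h/v_0=\Omega(T)$.

**Encoding.** With the $(1,R_j)$-code on level $j$, both $n$ and $\Gamma$ are $O(T^{4/5})$. Since $\varepsilon=\Delta/T$, the condition $3\varepsilon\Gamma\le1$ follows from $\Delta\le cT^{1/5}$ for small $c$.

With the $(\lceil\log_2(R_j+1)\rceil,1)$-code, we have $n=O(\log T)$ and $\Gamma=O(T^{8/5})$. The same condition then follows from $\Delta\le cT^{-3/5}$.

In both cases Lemma 4 applies. Finally, $z(y^0)=0$, so Lemma 3 gives $J(y^0)-\min J\le8\varepsilon V_h\le8\varepsilon v_h\le\Delta$. ∎

### A.9. Proof of Proposition 3

**Rank one.** Write $K=xx^\top$ and $w=x^\top\alpha$. For a fixed feasible $y$, the objective is a strictly convex function $F(w,y)$ of the scalar $w$. Its minimizer $w_y$ does not depend on $E$. Let $w_1<\dots<w_M$ be the distinct values of $w_y$ over all labelings, so $M\le2^n$. Put $G(w)=\min_yF(w,y)$.

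One call at $w_k$ returns $y$ with $F(w_k,y)=G(w_k)$. If $w_y=w_k$, this labeling is $0$-stable. If $w_y>w_k$, we say that $k$ *points right*. In that case $k<M$, and strict convexity gives

$$G(w_{k+1})\le F(w_{k+1},y)<G(w_k).$$

Symmetrically, if $k$ points left, then $k>1$ and $G(w_{k-1})<G(w_k)$. So no index points out of the list, and no two adjacent indices point at each other. Binary search along these directions finds a stable labeling within $\lfloor\log_2M\rfloor+1\le n+1$ calls.

**Rank two.** Take $h=1$, $d_0=d_1=1$, $N_1=N$ and $R_0=R_1=R=10^6N^5$. There are two features, and $W_0=W_1=0$. By (3), $H_1=6NR+4R\le10NR$. Hence $\pi_k(H_1)\le11\sqrt{N/R}$ for $k=0,1$, and

$$\eta\le22\sqrt{N^5/R}=0.022<\tfrac1{40}.$$

Use the $(\lceil\log_2(R+1)\rceil,1)$-code and $\varepsilon=1/(3\Gamma)$. By Lemmas 4 and 6, the family is $N/2$-hard. Its four coordinates use at most $40\log_2N+164$ vertices. Taking $N=\lfloor2^{(n-164)/40}\rfloor$ and padding completes the proof. ∎
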